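# A Short Proof of the Error Bound for $L_1$-norm Support Vector Machine Coefficients in Ultra-high Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng, Wang and Wu (2016) bounded the $L_2$ error of the $L_1$-norm support vector machine (SVM) coefficients by a multiple of $\sqrt{q\log p/n}$, where $n$ is the sample size and $q$ of the $p$ features are active. Existing proofs of such bounds control an empirical process uniformly, either by covering or by symmetrization and contraction. We replace that step by one observation: when a point joins the sample, its fitted hinge loss falls by no more than its fitted margin rises. Since the margin is linear, only a sample mean remains to be estimated. This gives the bound with its original constants and tuning parameter. Like the original proof, ours needs the Taylor remainder of the population loss to be small at the radius of the bound. The published statement omits this requirement, and we show by example that it is false without it.

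**Keywords:** $L_1$-norm SVM, error bound, leave-one-out, exchangeability, ultra-high dimension

## 1. Introduction

The $L_1$-norm SVM fits a linear classifier by minimizing the hinge loss plus an $L_1$ penalty (Bradley and Mangasarian, 1998; Zhu et al., 2004). Its coefficients are used to select and rank features, so their accuracy matters in its own right. Koo et al. (2008) analyzed SVM coefficients in fixed dimension. For $p\gg n$, Theorem 4 of Peng et al. (2016) gives an explicit error bound of order $\sqrt{q\log p/n}$. Later work includes Lian and Fan (2018) on debiasing, and Alquier et al. (2019) and Dedieu (2019) on general Lipschitz losses.

Two methods of proof are in use. Peng et al. (2016) cover the sparse unit vectors by a net, cut the error into sorted blocks, and reassemble the blocks with an inequality of Cai et al. (2010). Dedieu (2019) also uses nets and blocks. The shortest method we know is that of van de Geer (2008) and Belloni and Chernozhukov (2011); see van de Geer (2012) and Chetverikov and Sørensen (2022) for compact accounts. It localizes by convexity and then bounds the largest gap between empirical and population loss. That bound takes four tools: symmetrization, the contraction theorem of Ledoux and Talagrand (1991), a maximal inequality for sample means, and a concentration inequality.

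In this paper we use only the last two tools, in their most elementary forms, and never bound the largest gap. It is enough to compare the *minimum* of the empirical loss with the *minimum* of the population loss on one set. Lemma 3 does so by a telescoping sum, using the monotonicity of the hinge loss. The cone argument (Bickel et al., 2009) and the localization (van de Geer, 2008) are standard. The telescoping is the "be-the-leader" argument of Kalai and Vempala (2005). Comparing fits with and without one point is the basis of leave-one-out and stability bounds (Vapnik and Chapelle, 2000; Bousquet and Elisseeff, 2002), and monotonicity plays a related role for a scalar parameter in Angelopoulos (2026). To our knowledge, the reduction to a linear statistic in Lemma 3 is new.

The proof of Peng et al. (2016) uses two things that their theorem does not list, and we use both. First, the tuning parameter must dominate the score, as in their Lemma 2. Corollary 5 removes this conditioning for their choice of tuning parameter. Second, they discard a Taylor remainder after their equation (20). We state what this step requires as condition (R). No proof can manage with their listed conditions alone, as Proposition 6 shows.

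Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. Appendix A contains the whole proof, and Appendix B the counterexample.

## 2. $L_1$-norm support vector machine

Let $(\mathbf X_i,Y_i)$, $1\le i\le n$, be independent copies of $(\mathbf X,Y)$, where $Y\in\{1,-1\}$, $\mathbf X=(X_0,\dots,X_p)^\top$ and $X_0=1$. Put $\mathbf Z_i=Y_i\mathbf X_i$ and $\mathbf Z=Y\mathbf X$, so that $\mathbf Z_i^\top\boldsymbol\beta$ is the margin of observation $i$. For $\lambda>0$, let $\widehat{\boldsymbol\beta}(\lambda)$ be any minimizer of

$$
l_n(\boldsymbol\beta)=\frac1n\sum_{i=1}^n(1-\mathbf Z_i^\top\boldsymbol\beta)_++\lambda\sum_{j=1}^p|\beta_j| .
$$

All results hold for all minimizers at once. We write $\mathbf h_J$ for the restriction of a vector $\mathbf h$ to an index set $J$.

## 3. The error bound in ultra-high dimension

### 3.1 Preliminaries

The target $\boldsymbol\beta^*$ minimizes $L(\boldsymbol\beta)=E(1-\mathbf Z^\top\boldsymbol\beta)_+$. Let $T=\{j\ge1:\beta_j^*\ne0\}$, $T_+=T\cup\{0\}$ and $q=|T|$. We take $q\ge1$, since the theorem is vacuous for $q=0$. The following is a standing assumption.

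**(A1)** The densities $f$ and $g$ of $(X_1,\dots,X_p)$ in the two classes are continuous and have the same support, and $|X_j|\le M$ for $1\le j\le p$.

Under (A1), $L$ is twice differentiable at $\boldsymbol\beta^*$ (Koo et al., 2008). Its gradient there is $-E\{I(\mathbf Z^\top\boldsymbol\beta^*\le1)\mathbf Z\}=\mathbf 0$. Its Hessian is $H=E\{\delta(1-\mathbf Z^\top\boldsymbol\beta^*)\mathbf X\mathbf X^\top\}$, where $\delta$ is the Dirac function. Define the excess losses

$$
d_i(\mathbf h)=\big(1-\mathbf Z_i^\top(\boldsymbol\beta^*+\mathbf h)\big)_+-(1-\mathbf Z_i^\top\boldsymbol\beta^*)_+,\qquad
\widehat D=\frac1n\sum_{i=1}^nd_i,\qquad D(\mathbf h)=E\,d_1(\mathbf h).
$$

The score $\widehat S=-n^{-1}\sum_iI(\mathbf Z_i^\top\boldsymbol\beta^*\le1)\mathbf Z_i$ is a subgradient of the convex function $\widehat D$ at $\mathbf 0$.

### 3.2 The tuning parameter and a fact about the estimator

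Fix $c>1$ and set

$$
\bar C=\frac{c-1}{c+1},\qquad \kappa=1+\frac1{\bar C}=\frac{2c}{c-1}>2 .
$$

Peng et al. (2016) require

$$
\lambda\ge c\|\widehat S\|_\infty . \tag{1}
$$

They secure this by taking, for a constant $A>M^2$,

$$
\lambda=c\sqrt{2A\log p/n}. \tag{2}
$$

**Lemma 1** *For the choice (2), inequality (1) fails with probability at most $\alpha=2p^{-A}+2p^{1-A/M^2}$.*

Their restricted set $\Delta_{\bar C}$ consists of the $\mathbf h$ such that $\|\mathbf h\|_1\le\kappa\|\mathbf h_J\|_1$ for some $J\ni0$ with $|J|\le q+1$. For $r>0$ we work on its compact subset

$$
K_r=\big\{\mathbf h:\ \|\mathbf h\|_2=r,\ \ \|\mathbf h\|_1\le\kappa\big(\|\mathbf h_T\|_1+|h_0|/2\big)\big\}.
$$

**Lemma 2** *If (1) holds and $\|\widehat{\boldsymbol\beta}(\lambda)-\boldsymbol\beta^*\|_2\ge r$, then $\min_{K_r}\widehat D\le\lambda\sqrt q\,r$.*

### 3.3 Regularity conditions

We keep the labels of Peng et al. (2016). Of the next five conditions, Theorem 4 uses only (A3) and (A4). The constants $M_1,M_2,M_3$ are positive.

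**(A2)** $q=O(n^{c_1})$, where $0\le c_1<1/2$.

**(A3)** Almost surely, $n^{-1}\sum_i(\mathbf X_i^\top\mathbf a)^2\le M_1\|\mathbf a\|_2^2$ for all $\mathbf a$ with at most $2(q+1)$ nonzero entries.

**(A4)** $\mathbf h^\top H\mathbf h\ge M_2\|\mathbf h\|_2^2$ on $\Delta_{\bar C}$.

**(A5)** $\min_{j\in T}|\beta_j^*|\ge M_3n^{-(1-c_2)/2}$, where $2c_1<c_2\le1$.

**(A6)** The class densities $f^*$ and $g^*$ of $\mathbf X^\top\boldsymbol\beta^*$ lie between positive constants near $1$ and $-1$, respectively.

Fix $C_1>1$ and let $C=1+2C_1\sqrt{M_1}$, the value in their proof. Their bound is

$$
r=\sqrt{1+\frac1{\bar C}}\left(\frac{2\lambda\sqrt{q+1}}{M_2}+\frac{2C}{M_2}\sqrt{\frac{2q\log p}{n}}\Big(\frac54+\frac1{\bar C}\Big)\right). \tag{3}
$$

The last condition concerns the Taylor remainder at this radius.

**(R)** $D(\mathbf h)-\frac12\mathbf h^\top H\mathbf h\ge-\frac1{18}M_2r^2$ for $\mathbf h\in K_r$.

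**Remark 1.** Peng et al. (2016) treat the left side of (R) as $o(\|\mathbf h\|_2^2)$ at a random point of $\Delta_{\bar C}$ and drop it. Condition (R) asks for less: a one-sided bound with a fixed constant at one radius. For each fixed distribution it follows from (A1) once $r$ is small enough, so its only content is uniformity as $p$ grows. Compare Assumption B of van de Geer (2008) and Assumption 5 of Dedieu (2019).

### 3.4 The error bound

The next lemma takes the place of the empirical process theory.

**Lemma 3** *Let $K\subset\mathbb R^{p+1}$ be nonempty and compact, with $\|\mathbf h\|_1\le R$ on $K$. Suppose that $\|\mathbf X\|_\infty\le B$ and $\max_{\mathbf h\in K}|\mathbf X^\top\mathbf h|\le b$ almost surely. Then for $x>0$, with probability at least $1-e^{-x}$,*

$$
\min_K\widehat D\ \ge\ \min_KD-2RB\sqrt{\frac{2\log(2p+2)}n}-b\sqrt{\frac{2x}n}. \tag{4}
$$

On $K_r$ the first term on the right is quadratic in $r$. The other two terms, and the threshold in Lemma 2, are linear in $r$. Comparing them gives the theorem.

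**Theorem 4** *Assume (A1), (A3), (A4) and (R), and let $p\ge40$. Outside an event of probability at most $p^{-2q(C_1^2-1)}$, inequality (1) implies*

$$
\|\widehat{\boldsymbol\beta}(\lambda)-\boldsymbol\beta^*\|_2\le r, \tag{5}
$$

*with $r$ as in (3).*

The restriction $p\ge40$ replaces the requirement in Lemma 3 of Peng et al. (2016) that $p>n$ with $n$ sufficiently large. For the choice (2), $r$ is of order $\sqrt{q\log p/n}$, and (5) holds with probability at least $1-p^{-2q(C_1^2-1)}-\alpha$. The original argument also incurs the term $\alpha$, although its statement does not display it. The term can be absorbed as follows.

**Corollary 5** *Assume (A1)–(A6) and choose $\lambda$ by (2). There is a constant $C_1>1$ such that, for all large $p$, condition (R) implies that (5) holds with probability at least $1-2p^{-2q(C_1^2-1)}$. Any prescribed $C_1>1$ will do if the constant $A$ is large enough.*

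**Remark 2.** The proof of the corollary shows that (A3), being an almost sure bound, forces $q$ to stay bounded when combined with (A4) and (A6). Our method does not depend on this. Without (A3), take $B=\max(M,1)$, $R=\kappa r\sqrt{q+1}$, $b=RB$ and $x=\log(2p+2)$ in Lemma 3. For the choice (2), Lemmas 1 and 2 then bound the error, with probability at least $1-\alpha-1/(2p+2)$, by any $r>0$ such that

$$
\frac1r\min_{K_r}D>\lambda\sqrt q+3\kappa B\sqrt{\frac{2(q+1)\log(2p+2)}n}.
$$

Under quadratic growth of $D$, this is the rate $\sqrt{q\log p/n}$ with $q$ free to diverge.

## 4. Conclusion and discussion

The error bound follows from convexity, one telescoping sum, and the inequalities of Hoeffding and McDiarmid. Lemma 3 uses only that the loss is a nonincreasing 1-Lipschitz function of the margin, so it holds unchanged for the logistic loss and the nonconvex ramp loss. It compares two minima and does not give a two-sided uniform deviation bound, but the estimation problem does not need one.

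## Appendix A: Technical Proofs

We use two textbook facts (Boucheron et al., 2013, Chapter 2 and Theorem 6.2).

*Hoeffding.* Let each of $\xi_1,\dots,\xi_m$ be an average of $k$ independent $[-B,B]$-valued variables, minus its mean. Then $P(|\xi_j|>t)\le2e^{-kt^2/(2B^2)}$ and $E\max_j|\xi_j|\le B\sqrt{2\log(2m)/k}$.

*McDiarmid.* Suppose a function $V$ of $n$ independent variables changes by at most $2b/n$ when any one of them is changed. Then $P(V<EV-b\sqrt{2x/n})\le e^{-x}$.

**Proof of Lemma 1.** We have $E\widehat S=\mathbf 0$. Apply Hoeffding's tail bound with $t=\lambda/c$ to each coordinate, taking $B=1$ for the intercept and $B=M$ otherwise, and add. ∎

**Proof of Lemma 2.** Let $\boldsymbol\beta^*+\mathbf h$ be the point with $\|\mathbf h\|_2=r$ on the segment from $\boldsymbol\beta^*$ to $\widehat{\boldsymbol\beta}(\lambda)$. By convexity, $l_n(\boldsymbol\beta^*+\mathbf h)\le l_n(\boldsymbol\beta^*)$. Together with (1) and the triangle inequality, this gives

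$$
-\frac\lambda c\|\mathbf h\|_1\le\widehat S^\top\mathbf h\le\widehat D(\mathbf h)\le\lambda\big(\|\mathbf h_T\|_1-\|\mathbf h_{T_+^c}\|_1\big)=\lambda\big(2\|\mathbf h_T\|_1+|h_0|-\|\mathbf h\|_1\big).
$$

The two ends show that $\mathbf h\in K_r$. The third inequality gives $\widehat D(\mathbf h)\le\lambda\sqrt q\,r$. ∎

**Proof of Lemma 3.** Since $|d_i|\le b$ on $K$, McDiarmid's inequality accounts for the last term of (4). It remains to bound $E\min_K\widehat D$. The $d_i$ are $B$-Lipschitz in the $L_1$ norm and the bound does not involve $|K|$, so by approximation we may take $K$ finite.

Let $\boldsymbol\mu=E\mathbf Z$, and list $K$ in nonincreasing order of $\boldsymbol\mu^\top\mathbf h$. Put $G_k=d_1+\dots+d_k$, with $G_0=0$, and let $\mathbf v_k$ be the first minimizer of $G_k$ in the list. We claim that

$$
d_k(\mathbf v_{k-1})-d_k(\mathbf v_k)\le\mathbf Z_k^\top(\mathbf v_k-\mathbf v_{k-1}). \tag{6}
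$$

This is trivial if $\mathbf v_k=\mathbf v_{k-1}$. Otherwise, the tie-breaking rule makes at least one of the inequalities

$$
G_k(\mathbf v_k)\le G_k(\mathbf v_{k-1}),\qquad G_{k-1}(\mathbf v_{k-1})\le G_{k-1}(\mathbf v_k)
$$

strict. Adding them shows that the left side of (6) is positive. The hinge loss can fall by a positive amount only if the margin rises by at least that amount, which proves (6).

By the minimality of $\mathbf v_{k-1}$ and (6),

$$
G_k(\mathbf v_k)-G_{k-1}(\mathbf v_{k-1})\ \ge\ d_k(\mathbf v_k)\ \ge\ d_k(\mathbf v_{k-1})+\mathbf Z_k^\top\mathbf v_{k-1}-\mathbf Z_k^\top\mathbf v_k. \tag{7}
$$

Since $\mathbf v_{k-1}$ is independent of $\mathbf Z_k$, the first two terms on the right have total expectation at least $\min_KD+E\boldsymbol\mu^\top\mathbf v_{k-1}$. Since $\mathbf v_k$ is a symmetric function of $\mathbf Z_1,\dots,\mathbf Z_k$, we may replace $\mathbf Z_k$ by their average $\bar{\mathbf Z}_k$ in the expectation of the last term:

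$$
E\mathbf Z_k^\top\mathbf v_k=E\bar{\mathbf Z}_k^\top\mathbf v_k\le E\boldsymbol\mu^\top\mathbf v_k+R\,E\|\bar{\mathbf Z}_k-\boldsymbol\mu\|_\infty\le E\boldsymbol\mu^\top\mathbf v_k+RB\sqrt{\frac{2\log(2p+2)}k}.
$$

Take expectations in (7) and sum over $k$, using $\sum_{k\le n}k^{-1/2}\le2\sqrt n$:

$$
n\,E\min_K\widehat D\ \ge\ n\min_KD+E\boldsymbol\mu^\top(\mathbf v_0-\mathbf v_n)-2RB\sqrt{2n\log(2p+2)}.
$$

The middle term is nonnegative because $\mathbf v_0$ heads the list. ∎

**Proof of Theorem 4.** By Lemma 2 it suffices to show that $\min_{K_r}\widehat D>\lambda\sqrt q\,r$ with the stated probability. We apply Lemma 3 to $K_r$, and only the constants need checking.

Condition (A3) implies that, almost surely,

$$
\|\mathbf X_J\|_2^2\le M_1\quad\text{whenever }|J|\le2(q+1). \tag{8}
$$

Otherwise some rational $\mathbf a$ supported on such a $J$ would satisfy $(\mathbf X^\top\mathbf a)^2>M_1\|\mathbf a\|_2^2$ with positive probability. This would then hold for all $n$ observations at once with positive probability, contradicting (A3). So we may take $B=\sqrt{M_1}$.

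On $K_r$, the Cauchy–Schwarz inequality gives $\|\mathbf h\|_1\le\kappa r\sqrt{q+1/4}$, so we may take $R=\kappa r\sqrt{5q/4}$. Let $J$ consist of $T_+$ and the positions of the $q+1$ largest $|X_j|$. By (8), $|X_j|\le B/\sqrt{q+1}$ outside $J$. Hence, on $K_r$,

$$
|\mathbf X^\top\mathbf h|\le Br+\frac{B}{\sqrt{q+1}}\|\mathbf h_{T_+^c}\|_1\le Br+(\kappa-1)Br,
$$

and we may take $b=\kappa Br$.

Put $\varepsilon=\sqrt{2q\log p/n}$ and $x=2q(C_1^2-1)\log p$. For $p\ge40$ we have $\log(2p+2)\le\frac65\log p$. The two terms subtracted in (4) therefore total at most

$$
\Big(\sqrt6+\sqrt{2(C_1^2-1)}\Big)b\varepsilon\le\sqrt8\,C_1b\varepsilon,
$$

again by Cauchy–Schwarz. On the other hand, (A4), (R) and (3) give

$$
\min_{K_r}D\ge\frac49M_2r^2=\frac89\sqrt\kappa\,r\Big(\lambda\sqrt{q+1}+\big(\kappa+\tfrac14\big)C\varepsilon\Big)>\lambda\sqrt q\,r+\sqrt8\,C_1b\varepsilon .
$$

The last step uses $C>2C_1B$, together with $\frac89\sqrt\kappa>1$ and $\frac89\sqrt\kappa(\kappa+\frac14)\ge\sqrt2\,\kappa$, both valid for $\kappa\ge2$. Thus (4) yields $\min_{K_r}\widehat D>\lambda\sqrt q\,r$ with probability at least $1-e^{-x}$. ∎

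**Proof of Corollary 5.** Apply (A4) to the coordinate vectors in $T_+$, and then use (8):

$$
(q+1)M_2\le\sum_{j\in T_+}H_{jj}=E\big\{\delta(1-\mathbf Z^\top\boldsymbol\beta^*)\|\mathbf X_{T_+}\|_2^2\big\}\le M_1\max\{f^*(1),g^*(-1)\}.
$$

By (A6), $q$ is at most a constant $q_0$. Also $\alpha\le4p^{-\eta}$, where $\eta=\min(A,A/M^2-1)>0$. If $2q_0(C_1^2-1)<\eta$, then $\alpha\le p^{-2q(C_1^2-1)}$ for large $p$, and Lemma 1 and Theorem 4 give the claim. The condition on $C_1$ holds when $C_1$ is close to $1$ or $A$ is large. ∎

## Appendix B: Discussion of Condition (R)

This appendix is not used in the proof. It shows that (R) cannot be deleted. The Hessian $H$ depends only on the distribution on the margin, and the features may behave quite differently just off it.

**Proposition 6** *There is a sequence of features whose first $p$ members satisfy (A1)–(A6), with $q=1$ and constants independent of $p$, and which has the following property. If $p>n$ and $\lambda>2p^{-2}$, then $P(\|\widehat{\boldsymbol\beta}(\lambda)-\boldsymbol\beta^*\|_2\ge1)\to1$ as $n\to\infty$.*

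For the choice (2) with $p>n$ and $\log p=o(n)$, we have $r\to0$, and (1) holds with probability tending to one. So (5) does not follow from (A1)–(A6), whatever the constant $C$.

**Proof.** Let $\psi$ be a continuous density, positive exactly on $(-2,2)$, with $\int_{-2}^1u\psi(u)\,du=0$. A suitable mixture of the symmetric triangular densities on $[-2,2]$ and $[0,1]$ has these properties. Take independent variables $U\sim\psi$, $Y$ uniform on $\{1,-1\}$, and $W_1,W_2,\dots$ with density $(1-|w|)_+$, whose variance is $1/6$. For $j\ge2$ choose a continuous even function $s_j:\mathbb R\to[j^{-2},1]$ with $s_j(1)=1$ and with $s_j(u)=j^{-2}$ whenever $\big||u|-1\big|\ge j^{-2}$. Set

$$
Z_1=U,\qquad Z_j=2U+s_j(U)(W_1+W_j)\quad(j\ge2),\qquad X_j=YZ_j\quad(j\ge1).
$$

The vector $(W_1+W_j)_{2\le j\le p}$ has a continuous even density. Hence $(Z_1,\dots,Z_p)$ has a continuous density $f$ with symmetric support, and $g(\mathbf x)=f(-\mathbf x)$. Thus (A1) holds with $M=6$.

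Since $E\{I(U\le1)\mathbf Z\}=\mathbf 0$, the convex function $L$ is minimized at $\boldsymbol\beta^*=(0,1,0,\dots,0)^\top$. Conditions (A2), (A5) and (A6) are immediate, and (A3) holds with $M_1=144$. Writing $\sigma=\sum_{j\ge2}h_j$, we have

$$
\frac{\mathbf h^\top H\mathbf h}{\psi(1)}=E\{(\mathbf Z^\top\mathbf h)^2\mid U=1\}=h_0^2+(h_1+2\sigma)^2+\frac{\sigma^2}6+\frac16\sum_{j\ge2}h_j^2\ge\frac{\|\mathbf h\|_2^2}{25},
$$

because $h_1^2\le25\{(h_1+2\sigma)^2+\sigma^2/6\}$ by Cauchy–Schwarz. This proves (A4) and the uniqueness of $\boldsymbol\beta^*$.

With probability at least $1-4n\|\psi\|_\infty p^{-2}\to1$, every observation has $s_p(U_i)=p^{-2}$, and hence $|Z_{ip}/2-Z_{i1}|\le p^{-2}$. On this event, take any $\boldsymbol\beta$ and replace $(\beta_1,\beta_p)$ by $(0,\beta_p+\beta_1/2)$. The empirical loss rises by at most $p^{-2}|\beta_1|$, while the penalty falls by at least $\lambda|\beta_1|/2$. Every minimizer therefore has $\widehat\beta_1=0$, whereas $\beta_1^*=1$. ∎
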